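# Soft Backbone Graphs for Semi-Supervised Learning in Time Nearly Linear in the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge sparsification lets the *harmonic function solution* (HFS) run in memory nearly linear in the number $n$ of nodes, but each new set of labels still costs a solve on all $n$ nodes. Methods based on a few landmarks or eigenvectors avoid this cost and have no guarantee on general graphs. We show that speed and guarantees are compatible. After polynomial-time preprocessing that sees no labels, each node of any connected graph with polynomially bounded weights holds a record of $\mathrm{polylog}(n)/\varepsilon^2$ words. For **every** set of $l$ labeled nodes, HFS is trained from these $l$ records in time $\widetilde O(l/\varepsilon^2)$ and evaluated at any node in time $\widetilde O(1/\varepsilon^2)$, with the accuracy of a $(1\pm\varepsilon)$ spectral sparsifier. The main tool is an analogue of Räcke's cut tree for the Dirichlet energy, and for all $p$-energies. We assign polylogarithmically many auxiliary edges to each node, so that the edges assigned to any set of nodes approximate the Schur complement onto that set within a polylogarithmic factor.

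## 1 Introduction

When labels are scarce and unlabeled data are plentiful, graph-based semi-supervised learning (SSL) spreads the available labels along a similarity graph. The standard method is the harmonic function solution [26, 5], which fits the labels with a function of small Laplacian energy. The graph often outlives the labels. The same network serves many tasks, and each task is refitted during cross-validation or active learning. The relevant cost is then that of solving for a new set of $l\ll n$ labels.

Existing approximations fall into two groups. Nyström sampling [17], anchor graphs [21] and eigenfunction methods [11, 14] solve a small problem, but they either lack guarantees for HFS or need assumptions such as an eigengap. Calandriello, Lazaric, Valko and Koutis [8] pointed out that small "backbone" graphs can lose the part of the spectrum on which HFS depends. Their Sparse-HFS keeps all nodes and sparsifies the edges. This approach works on every graph and was later refined [18, 7], but its solving time is at least $n$ even with two labels. In the comparison table of [8], every method with a guarantee on all graphs pays this price. *Is it necessary, or can HFS be solved in time nearly linear in $l$ on every graph?*

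The question concerns the Schur complement of the Laplacian onto a set $S$ that is unknown during preprocessing. Static algorithms [10, 19] approximate it in nearly or almost linear time in the size of the whole graph. Random projection [24] handles $|S|=2$ with short node sketches. For a set of size $l$ it needs dimension of order $l/\varepsilon^2$, and hence at least quadratic time. The closest results come from dynamic Schur complements [9]. Goranci et al. [12] recently maintained a hierarchy of them under terminal and edge insertions. They estimate energies of demands with polylogarithmic support in amortized time $(1/\varepsilon)^{O(\sqrt{\log n}\log\log n)}$ per operation, against an oblivious adversary. For cuts, in contrast, Räcke's tree [22] serves all terminal sets at once, with polylogarithmic loss.

**Our contribution.** We answer the question with polylogarithmic overhead, for all label sets simultaneously, using only records stored at the labeled nodes.

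- Theorem 1 gives a counterpart of Räcke's tree for every $p$-energy with $1<p<\infty$.
- Theorem 2 uses the case $p=2$ as a preconditioner, and trains HFS to accuracy $\varepsilon$ in time $\widetilde O(l/\varepsilon^2)$.
- Theorem 3 shows that a nearly logarithmic loss in Theorem 1 is unavoidable.

Our preprocessing takes polynomial time, which is slower than in [8] or [12].

The construction draws on several known ideas. Recursive cutting charged to the smaller side is from [15]. Hierarchies in which cluster boundaries must be well connected appear in [22, 13, 20]. Overlap is controlled by region growing, as in sparse covers [3]. Partitions of unity and multilevel splittings are classical for elliptic equations [4, 6]. Lemma 2, an auxiliary step, adapts the localization argument of Schild, Rao and Srivastava [23] and entrywise sampling [1].

## 2 Graph-Based Semi-Supervised Learning

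**Notation.** The graph $G$ is connected, with node set $V$, $n\ge2$ nodes and $m$ edges. Edge weights satisfy $w_{xv}\in[1,W]$, and $w_{xv}=0$ for non-edges. We write $d(x)$ for the weighted degree, $L$ for the Laplacian, $\lambda_2$ for its smallest positive eigenvalue, and $P=I-\frac1n\mathbf 1\mathbf 1^\top$. For a function $\mu$ on $V$, put $\mu(C)=\sum_{x\in C}\mu(x)$. For $1<p<\infty$, the $p$-energy is
$$\mathcal E(f)=\sum_{\{x,v\}}w_{xv}|f(x)-f(v)|^p,$$
and $\mathcal E_C$ is the same sum over pairs inside $C$. For $p=2$ it equals $\|f\|_L^2=f^\top Lf$.

Running times count real arithmetic operations. In statements about time we assume $W\le n^{O(1)}$, and $\widetilde O$ hides powers of $\log n$.

**HFS and Stable-HFS.** Given labels $y\in\mathbb R^S$ on a set $S$ of $l\ge1$ nodes, HFS returns
$$\widehat f=\arg\min_f\ \tfrac1l\|f_S-y\|^2+\gamma f^\top Lf.\tag{1}$$
Stable-HFS [5] restricts the minimum to $f\perp\mathbf 1$. We assume $n^{-O(1)}\le\gamma\le n^{O(1)}$. For HFS we also allow $\gamma=0$, which means minimizing $f^\top Lf$ subject to $f_S=y$.

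**Reduction to the labeled nodes.** For a graph $H$ whose nodes include $S$, let $\mathcal E_H^S(y)$ be the least energy in $H$ of an extension of $y$. For $p=2$ this is the quadratic form of the Schur complement $\mathrm{Sc}(H,S)$. If $H$ is connected and $\alpha$ is supported on $S$ with zero sum, then
$$\alpha^\top\mathrm{Sc}(H,S)^+\alpha=\alpha^\top L_H^+\alpha.\tag{2}$$

**Tools.** We use two published results.

- *SDD solver* [16]. Given a symmetric diagonally dominant (SDD) matrix $A$ with $m'$ nonzeros and a vector $Az$, one can compute $z'$ with $\|z'-z\|_A\le\delta\|z\|_A$ in expected time $m'\,\mathrm{polylog}(m')\log(1/\delta)$.
- *Matrix Bernstein* [25]. Let $X_i$ be independent, centered, symmetric $N\times N$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le s$. Then $\Pr(\|\sum_iX_i\|\ge\delta)\le2N\exp\big(-\frac{\delta^2/2}{s+R\delta/3}\big)$.

## 3 Soft Backbones for Graph-Based SSL

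We build one auxiliary graph, of which each label set selects a small part.

**Definition 1.** A *$(\sigma,\beta)$-backbone* of $G$ for the exponent $p$ is a weighted graph $\mathcal B$ whose nodes include $V$, together with a set $E_x$ of at most $\sigma$ of its edges for each $x\in V$. For every nonempty $S\subseteq V$, the subgraph $\mathcal B_S$ with edge set $\bigcup_{x\in S}E_x$ must satisfy
$$\mathcal E_G^S(y)\le\mathcal E_{\mathcal B_S}^S(y)\le\beta\,\mathcal E_G^S(y)\qquad\text{for all }y\in\mathbb R^S.$$

**Soft partitions.** Ordinary clusters are poorly suited to energies. On a path of length $R$, a step from 0 to 1 has quadratic energy 1, whereas a linear ramp has energy $1/R$. We therefore let clusters overlap and fade out gradually.

A *cluster* $a$ carries a function $\phi_a:V\to[0,1]$ with nonempty support $C_a$. A *soft partition* is a finite family of clusters whose functions sum to $\mathbf 1$. Set
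$$q=\lceil\log_2n\rceil,\quad J=\lceil\log_2(n^2W)\rceil,\quad k=q+2,\quad r=kq,\quad T=13q^2,\quad \eta=\frac1{2^{p+3}T^{p-1}r}.$$

We maintain soft partitions $\mathcal P_0,\dots,\mathcal P_J$ and positive functions $b_0,\dots,b_{J+1}$ on $V$. The function $b_j$ records the energy spent on splitting clusters at level $j$. For $1\le j\le J$, the current state defines
$$\mu_j=b_{j-1}+b_j+b_{j+1},\qquad \omega_j(x)=\prod_{a\in\mathcal P_j:\,x\in C_a}2|C_a|^{1/q}.$$
We want every cluster $a\in\mathcal P_j$ to satisfy the Poincaré inequality
$$\eta\,\min_{c\in\mathbb R}\sum_{x\in C_a}\mu_j(x)|f(x)-c|^p\le\mathcal E_{C_a}(f)\qquad\text{for all }f.\tag{3}$$
This involves the levels both below and above $j$, so all levels are built together.

> **Figure 1: Construction of the backbone.**
>
> 1. Let $\mathcal P_0$ consist of the indicators of single nodes. Let $\mathcal P_j=\{\mathbf 1\}$ for $1\le j\le J$, and $b_j=2^{-pj}d$ for $0\le j\le J+1$.
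> 2. While some $a\in\mathcal P_j$ with $1\le j<J$ violates (3):
>    - obtain $\theta:C_a\to[0,1]$ from Lemma 1, applied to $C_a,\mu_j,\omega_j$;
>    - for each $x\in C_a$, add $\sum_{v\in C_a}w_{xv}|\theta(x)-\theta(v)|^p$ to $b_j(x)$;
>    - replace $a$ by two clusters with functions $\phi_a\theta$ and $\phi_a(1-\theta)$.
> 3. The nodes of $\mathcal B$ are the clusters of all levels, with level 0 identified with $V$. Join $a\in\mathcal P_j$ to $a'\in\mathcal P_{j+1}$ by an edge $e$ whenever $C_e:=C_a\cap C_{a'}$ is nonempty.
> 4. Put $\kappa_e=(b_j+b_{j+1})(C_e)$ and $\beta_1=(8Jk^2r)^{p-1}$. Give $e$ the weight $\beta_1\kappa_e$, and let $E_x=\{e:x\in C_e\}$.

**Backbone-HFS.** The learning algorithm uses $p=2$. It solves (1) in its dual form, a kernel system with $l$ unknowns. Fast kernel products do not suffice, because the system can be badly conditioned. For equally spaced labels on a path and $\gamma=0$, its condition number is of order $l^2$. The graph $\mathcal B_S$ supplies a preconditioner for every $S$.

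> **Figure 2: Backbone-HFS.**
>
> *Preprocess.* Build $\mathcal B$ and the kernel $\widetilde K$ of Lemma 2. The record of $x$ holds the weighted edges $E_x$ and the data $\Phi_x,\Psi_x,t_x$ of that lemma.
>
> *Train.* Assemble $\mathcal B_S$ from the records of $S$. Solve the dual system (10) by the preconditioned iteration (11).
>
> *Predict.* Evaluate $(\widetilde K\alpha)(v)+c$ from the record of $v$.

## 4 Theoretical Analysis

We begin with the splitting step. It produces a ramp of low energy whose transition zone is small in the weight $\omega$.

**Lemma 1.** *Let $C\subseteq V$ and $\mu>0$. Suppose that $\mathcal E_C(f)<\eta\min_c\sum_{x\in C}\mu(x)|f(x)-c|^p$ for some $f$. Let $\omega\ge2$ satisfy $\omega(V)\le4n$. Then some $\theta:C\to[0,1]$ attains the value 1 and satisfies*

1. $|\{\theta>0\}|\le|C|/2$,
2. $\mathcal E_C(\theta)\le T^{p-1}\eta\,\mu(\{\theta>0\})$,
3. $\omega(\{0<\theta<1\})\le\omega(\{\theta=1\})/(6q)$.

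*For $p=2$, the existence of $f$ can be tested, and $\theta$ found, in polynomial time.*

*Proof.* Subtract a median from $f$, so that its positive and negative parts $f_\pm$ each have support of size at most $|C|/2$. Since $\mathcal E_C(f_+)+\mathcal E_C(f_-)\le\mathcal E_C(f)$, one part $h$ satisfies $\mathcal E_C(h)<\eta\sum\mu h^p$. Let $A$ be its support.

Let $g$ minimize $\mathcal E_C(g)/\sum\mu|g|^p$ over nonzero functions supported in $A$. The minimum $\eta'$ is less than $\eta$, and we may take $g\ge0$ with $\max g=1$. Write $\nabla g=g(x)-g(v)$. The first-order condition gives, for every $\theta\ge0$ vanishing wherever $g$ does,
$$\sum_{\{x,v\}\subseteq C}w_{xv}|\nabla g|^{p-1}\operatorname{sign}(\nabla g)\,\nabla\theta=\eta'\sum\mu g^{p-1}\theta\le\eta\sum\mu\theta.\tag{4}$$

For $1\le i<T$, let $\theta_i=\min\{1,(Tg-i)_+\}$. Each $\theta_i$ attains 1 and satisfies property 1. It is a nondecreasing $T$-Lipschitz function of $g$, so
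$$|\nabla\theta_i|^p\le T^{p-1}|\nabla g|^{p-1}\operatorname{sign}(\nabla g)\nabla\theta_i.$$
Property 2 now follows from (4).

Let $U_i=\{Tg\ge i+1\}$. Then $\{\theta_i=1\}=U_i$ and $\{0<\theta_i<1\}\subseteq U_{i-1}\setminus U_i$. If property 3 failed for every $i$, then
$$\omega(U_0)>\Big(1+\frac1{6q}\Big)^{T-1}\omega(U_{T-1})\ge2\cdot2^{(T-1)/(6q)}\ge2^{q+2}\ge4n,$$
a contradiction.

For $p=2$, the hypothesis says that an explicit quadratic form is not positive semidefinite. Symmetric Gaussian elimination tests this and returns $f$. It then suffices to find $g\ge0$ with $\max g=1$, support of size at most $|C|/2$, and $L_Cg\le\eta\mu$ on that support, where $L_C$ is the Laplacian of $G[C]$.

If $G[C]$ is disconnected, take the indicator of its smallest component. Otherwise $H=(L_C)_{AA}$ has an entrywise nonnegative inverse. The matrix $H^{-1}\operatorname{diag}(\mu_A)$ has an eigenvalue above $1/\eta$, as witnessed by $h$. Its row sums form the vector $u=H^{-1}\mu_A$, so $\max u>1/\eta$. Take $g=u/\max u$, extended by zero. ∎

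**Theorem 1.** *For every $G$ and every $1<p<\infty$, Figure 1 produces a $(\sigma,\beta)$-backbone with*
$$\sigma\le Jk^2=O(\log(nW)\log^2n),\qquad \beta=(64Jk^2r)^pT^{p-1}.$$
*For $p=2$ it runs in polynomial time.*

In terms of norms the loss is $\beta^{1/p}=O(\log(nW)\log^6n)$, uniformly in $p$. For $p=2$ and polynomial weights, each node holds $O(\log^3n)$ edges, and their unions approximate all Schur complements of $G$ within a factor $O(\log^{12}n)$. The set $E_x$ plays the role of the path from leaf $x$ to the root in Räcke's tree.

*Proof.* **Step 1 (bounded overlap).** Fix a level $1\le j<J$. Each factor in $\omega_j(x)$ lies in $[2,4]$, so $\omega_j\ge2$ always, and $\omega_j(V)\le4n$ initially. A split has the following effect.

- If $\theta(x)=1$, then $x$ moves to a cluster of at most half the size. Thus $\omega_j(x)$ is multiplied by at most $2^{-1/q}\le1-\frac1{2q}$.
- If $0<\theta(x)<1$, then $\omega_j(x)$ is multiplied by at most 4.
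- At all other nodes, $\omega_j$ does not increase.

By property 3, the total $\omega_j(V)$ does not increase. Lemma 1 therefore remains applicable, and each node always lies in at most $\log_2(4n)\le k$ clusters of the level.

The past and present clusters of this level that contain $x$ form a tree under splitting. Its leaves are the present ones, so there are at most $k$ leaves. Every split with $\theta(x)>0$ gives a tree edge along which the support at least halves. Each root-to-leaf path has at most $q$ such edges. Hence
$$\text{each node has }\theta(x)>0\text{ in at most }r=kq\text{ splits per level.}\tag{5}$$
In particular, the loop stops after at most $Jrn$ splits. Together with Lemma 1, this gives the running time for $p=2$.

**Step 2 (the top level needs no split).** From now on, $b_j$ and $\mu_j$ denote final values. A split adds $2\mathcal E_{C_a}(\theta)$ to $b_j(V)$, and $\mu_j$ only grows during the loop. Property 2 and (5) give, for $1\le j<J$,
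$$b_j(V)\le2^{-pj}d(V)+2T^{p-1}\eta r\,\mu_j(V)=2^{-pj}d(V)+2^{-p-2}\mu_j(V).$$
Let $X=\max_{0\le j\le J+1}2^{pj}b_j(V)/d(V)$. For $1\le j\le J$,
$$\mu_j(V)\le(2^p+1+2^{-p})\,2^{-pj}X\,d(V)\le2^{p+1}2^{-pj}X\,d(V).$$
The functions $b_0,b_J,b_{J+1}$ never change. It follows that $X\le1+X/2$, so $X\le2$.

Since $d(V)\le n^2W\le2^J$, we obtain $\mu_J(V)\le2^{p+2}n^{1-p}$. Hölder's inequality along a path gives $|f(x)-f(v)|^p\le n^{p-1}\mathcal E(f)$ for all $x,v$. As $\eta2^{p+2}\le1$, the single cluster $o$ of level $J$ satisfies (3). Thus (3) holds for every cluster of levels $1,\dots,J$.

**Step 3 (from the backbone to the graph).** Write backbone edges as $e=aa'$, with $a$ on the lower level, and put $\psi_e=\phi_a\phi_{a'}$. The support of $\psi_e$ is $C_e$. Each level sums to $\mathbf 1$, so for any function $z$ on clusters,
$$\sum_{e\in E_x}\psi_e(x)(z_a-z_{a'})=\sum_{j=0}^{J-1}\Big(\sum_{a\in\mathcal P_j}\phi_a(x)z_a-\sum_{a'\in\mathcal P_{j+1}}\phi_{a'}(x)z_{a'}\Big)=z_x-z_o.\tag{6}$$
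By Step 1, $|E_x|\le Jk^2$.

Let $a\in\mathcal P_j$ with $1\le j<J$, let $x\in C_a$, and let $v\in V$. We claim that
$$|\phi_a(x)-\phi_a(v)|\le\sum|\theta(x)-\theta(v)|,$$
where the sum is over level-$j$ splits of clusters containing both nodes. Indeed, on $C_a$ the function $\phi_a$ is a product of factors $\theta$ or $1-\theta$ from its ancestors. If $v\in C_a$, compare the two products factor by factor. Otherwise, consider the split at which $v$ left the ancestry of $a$. Its factor vanishes at $v$ and is at least $\phi_a(x)$ at $x$.

By (5), at most $2r$ terms of the sum are nonzero. Hölder's inequality and the update of $b_j$ yield
$$\sum_vw_{xv}|\phi_a(x)-\phi_a(v)|^p\le(2r)^{p-1}b_j(x)\qquad(x\in C_a).$$
This also holds at level 0, where $b_0=d$, and at level $J$, where $\phi_o$ is constant.

We have $|\nabla\psi_e|\le|\nabla\phi_a|+|\nabla\phi_{a'}|$, and every pair on which $\psi_e$ varies has an endpoint in $C_e$. Summing over $x\in C_e$ gives $\mathcal E(\psi_e)\le(4r)^{p-1}\kappa_e$. At most $2Jk^2$ of the functions $\psi_e$ vary on a given pair. Therefore, for all coefficients $c_e$,
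$$\mathcal E\Big(\sum_ec_e\psi_e\Big)\le\beta_1\sum_e\kappa_e|c_e|^p.\tag{7}$$

**Step 4 (from the graph to the backbone).** For $a\in\mathcal P_j$ with $j\ge1$, let $\nu_a$ be the probability distribution on $C_a$ proportional to $\mu_j$. At level 0, let $\nu_x$ be the point mass at $x$. For $e=aa'$, draw $X_e\sim\nu_a$ and $Y_e\sim\nu_{a'}$ independently. With $\beta_2=4^pJk^2/\eta$, we claim
$$\sum_e\kappa_e\,\mathbb E|f(X_e)-f(Y_e)|^p\le\beta_2\,\mathcal E(f)\qquad\text{for all }f.\tag{8}$$

Put $F_a(x)=\sum_v\nu_a(v)|f(v)-f(x)|^p$. For every $x\in C_e$,
$$\mathbb E|f(X_e)-f(Y_e)|^p\le2^{p-1}\big(F_a(x)+F_{a'}(x)\big).$$
Multiply this by the contribution of $x$ to $\kappa_e$, and sum over $x\in C_e$ and over $e$.

Level-0 clusters contribute nothing, since $F_x(x)=0$. For a cluster $a$ of level $j\ge1$, a node $x$ lies in $C_e$ for at most $2k$ edges at $a$, and it contributes at most $\mu_j(x)$ to each $\kappa_e$. Moreover, by the triangle inequality and (3),
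$$\sum_{x\in C_a}\mu_j(x)F_a(x)\le2^p\min_c\sum_{x\in C_a}\mu_j(x)|f(x)-c|^p\le\frac{2^p}\eta\mathcal E_{C_a}(f).$$
The left side of (8) is thus at most $(4^pk/\eta)\sum_a\mathcal E_{C_a}(f)$. Each pair of nodes lies in at most $Jk$ clusters, which proves (8).

**Step 5 (restriction to $S$).** Let $z$ be any extension of $y$ to $\mathcal B_S$, and define
$$f=z_o\mathbf 1+\sum_{e\in\mathcal B_S}(z_a-z_{a'})\psi_e.$$
For $x\in S$, all of $E_x$ belongs to $\mathcal B_S$, so (6) gives $f(x)=y(x)$. By (7), $\mathcal E(f)$ is at most the energy of $z$ in $\mathcal B_S$. This is the left inequality of Definition 1.

Conversely, let $f$ be any extension of $y$ to $G$, and put $z_a=\nu_a^\top f$. Then $z$ agrees with $y$ on $S$. By Jensen's inequality and (8), its energy in $\mathcal B_S$ is at most $\beta_1\beta_2\mathcal E(f)$. Finally, $\beta_1\beta_2=(64Jk^2r)^pT^{p-1}$. ∎

For the rest of the paper, $p=2$ and $0<\varepsilon\le\frac12$. To remove the factor $\beta$ by iteration, we need accurate products with the $S\times S$ block of $L^+$.

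**Lemma 2.** *In expected polynomial time, one can compute numbers $t_x$ and vectors $\Phi_x,\Psi_x$ with $\widetilde O(\varepsilon^{-2})$ nonzero entries each, such that the matrix*
$$\widetilde K_{xv}=\langle\Phi_x,\Psi_v\rangle+\langle\Psi_x,\Phi_v\rangle-t_x-t_v$$
*satisfies $(1-\frac\varepsilon2)L^+\preceq\widetilde K\preceq(1+\frac\varepsilon2)L^+$.*

*Proof.* **Step 1 (backbone coordinates).** Let $\Phi$ have columns $\psi_e/\sqrt{\kappa_e}$, and let $D$ have rows $\sqrt{\kappa_e}(\nu_a-\nu_{a'})^\top$. Applying (6) to $z_a=\nu_a^\top f$ gives $P\Phi D=P$. Also, (7) says $\|L^{1/2}\Phi\|^2\le\beta_1$. With $M=DL^+D^\top$, we obtain
$$L^+=P\Phi M\Phi^\top P,\qquad P\Phi\Phi^\top P\preceq\beta_1L^+.\tag{9}$$

**Step 2 (localization, following [23]).** We show that the entrywise absolute value $|M|$ has spectral norm at most $\Gamma=\beta_2(1+\ln n)^2$.

Order the nodes uniformly at random as $u_1,\dots,u_n$. For $i\ge2$, let $h_i(x)$ be the probability that the random walk from $x$ hits $u_i$ before $\{u_1,\dots,u_{i-1}\}$. Put $c_i=\mathcal E(h_i)$. By symmetry, $h_i(x)$ has mean $1/i$ over the ordering.

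The vector $Lh_i$ sums to zero, equals $c_i$ at $u_i$, and is supported on $\{u_1,\dots,u_i\}$. All later $h_{i'}$ vanish on that set. The $n-1$ functions $h_i$ are therefore $L$-orthogonal. Since $D\mathbf 1=0$, this gives $M=\sum_i(Dh_i)(Dh_i)^\top/c_i$.

Put $s_i=\sqrt{h_i+1/n}$. The inequality $(\sqrt s-\sqrt t)^2\le\frac14(s-t)(\ln s-\ln t)$ gives
$$\mathcal E(s_i)\le\tfrac14(Lh_i)^\top\ln(h_i+1/n)=\tfrac14c_i\ln(n+1).$$
Factor each difference of $h_i$ as a difference of $s_i$ times a sum. For any vector $\xi\ge0$, Cauchy–Schwarz and (8) then give
$$\Big(\sum_e\xi_e|(Dh_i)_e|\Big)^2\le\beta_2\,\mathcal E(s_i)\cdot2\sum_e\xi_e^2\,(\nu_a+\nu_{a'})^\top s_i^2.$$
Divide by $c_i$, sum over $i$, and average over the ordering. The mean of $\sum_is_i(x)^2$ is at most $1+\ln n$, so $\xi^\top|M|\xi\le\Gamma\|\xi\|^2$. Since $|M|$ is symmetric and nonnegative, this bounds its norm.

**Step 3 (sampling).** The vector $\pi=(I-|M|/(2\Gamma))^{-1}\mathbf 1$ is positive and satisfies $|M|\pi\le2\Gamma\pi$. Let $N\le nJk^2$ be the number of backbone edges. Set
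$$\delta=\frac{\varepsilon}{2\beta_1},\qquad \rho=\frac{6\Gamma\ln(8N)}{\delta^2}.$$

For each pair $e\ne e'$, the member with smaller $\pi$ *owns* the pair, with ties broken arbitrarily. If $e$ is the owner, keep the entry $M_{ee'}=M_{e'e}$ independently with probability $\min\{1,\rho|M_{ee'}|\pi_{e'}/\pi_e\}$, and divide it by that probability. Keep the diagonal unchanged. Call the result $\widetilde M$.

Each entry has error at most $1/\rho$ and variance at most $\rho^{-1}|M_{ee'}|\min\{\pi_e/\pi_{e'},\pi_{e'}/\pi_e\}$. The variance matrix in Bernstein's inequality is diagonal, with entries at most $2\Gamma/\rho$. Hence $\|\widetilde M-M\|\le\delta$ with probability at least $3/4$.

Each $e$ owns at most $2\Gamma\rho$ kept pairs in expectation. By the Chernoff bound, it owns more than $12\Gamma\rho$ with probability at most $2^{-12\Gamma\rho}\le1/(4N)$. We check the norm bound and the counts, and resample until both hold. This takes at most two trials on average.

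By (9), $\widetilde K=P\Phi\widetilde M\Phi^\top P$ has the required accuracy. Write $\widetilde M=Z+Z^\top$, where row $e$ of $Z$ holds half the diagonal entry and the kept entries owned by $e$. Let $\Phi_x$ and $\Psi_x$ be row $x$ of $\Phi$ and of $\Phi Z$. They have at most $Jk^2(12\Gamma\rho+1)$ nonzeros. Finally, multiplying a symmetric matrix by $P$ on both sides subtracts a term of the form $t_x+t_v$ from entry $(x,v)$. ∎

Put $\widetilde L=\widetilde K^+$. This matrix is never formed, and it satisfies the defining inequality of a spectral sparsifier:
$$(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L.$$
For $l<n$, let $R(f)$ be the mean squared error of $f$ against the true labels of the unlabeled nodes.

**Theorem 2.** *Preprocessing takes expected polynomial time and gives each node a record of $\widetilde O(\varepsilon^{-2})$ words. The following then holds for all $S,y,\gamma$ simultaneously. Let $\widehat f$ be the HFS or Stable-HFS solution, and let $\widetilde f$ be the same solution with $\widetilde L$ in place of $L$.*

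1. *From the records of $S$ alone, Backbone-HFS trains a model in expected time $\widetilde O(l/\varepsilon^2)$.*
2. *From this model and the record of any node $v$, it computes $\widetilde f(v)$ in time $\widetilde O(\varepsilon^{-2})$, up to an error $n^{-C}\|y\|_\infty$ for any fixed constant $C$.*
3. *We have $\|\widetilde f-\widehat f\|_L\le2\varepsilon\|\widehat f\|_L$ and $\frac1l\|\widetilde f_S-\widehat f_S\|^2\le2\varepsilon^2\|y\|_\infty^2$. For Stable-HFS with $l<n$, also*
$$\Big|\sqrt{R(\widetilde f)}-\sqrt{R(\widehat f)}\Big|\le\frac{2\varepsilon\|y\|_\infty}{\sqrt{(n-l)\gamma\lambda_2}}.$$

No assumption on the spectrum or on the placement of the labels is needed. In particular, an active learner may choose $S$ after seeing earlier answers. The generalization bound of [8] concerns the regime $l\gamma\lambda_2>1$, where the last expression is at most $2\varepsilon\|y\|_\infty\sqrt{l/(n-l)}$. Preprocessing can also be run on the output of a one-pass sparsifier [18], so the original edges need to be read only once.

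*Proof.* **Step 1 (dual form).** Let $\tau=\gamma l$ and $Q=\widetilde K_{SS}+\tau I$. Let $\mathcal Z$ be the space of zero-sum vectors on $S$. Vectors on $S$ are extended by zero when necessary. Since $\widetilde L\widetilde K=P$, the optimality conditions of HFS are satisfied by $\widetilde f=\widetilde K\alpha+c\mathbf 1$, where
$$Q\alpha+c\mathbf 1=y,\qquad\alpha\in\mathcal Z.\tag{10}$$
Those of Stable-HFS are satisfied by $\widetilde f=\widetilde K\alpha$ with $Q\alpha=y$.

For a given $\alpha$, store the sums $\sum_x\alpha_x\Phi_x$ and $\sum_x\alpha_x\Psi_x$ in search trees, together with $\sum_x\alpha_x$ and $\sum_x\alpha_xt_x$. This takes time $\widetilde O(l/\varepsilon^2)$. Any value $(\widetilde K\alpha)(v)$ then costs $\widetilde O(\varepsilon^{-2})$. This gives the prediction routine, and products with $Q$ in time $\widetilde O(l/\varepsilon^2)$.

**Step 2 (preconditioning).** The graph $\mathcal B_S$ is connected through $o$. If $\tau>0$, attach a new terminal to each $x\in S$ by an edge of resistance $\tau$. If $\tau=0$, the terminals are the nodes of $S$. Let $\Lambda$ be the Schur complement of this graph onto its terminals. For $\alpha\in\mathcal Z$,
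$$\alpha^\top\Lambda^+\alpha=\alpha^\top\mathrm{Sc}(\mathcal B_S,S)^+\alpha+\tau\|\alpha\|^2.$$
Theorem 1, identity (2) and Lemma 2 therefore give $\frac12\Lambda^+\preceq Q\preceq2\beta\Lambda^+$ as quadratic forms on $\mathcal Z$.

Starting from zero, iterate
$$\alpha\leftarrow\alpha+\frac1{2\beta}\Lambda(y-Q\alpha).\tag{11}$$
The matrix $\Lambda$ annihilates constants and has range $\mathcal Z$. The iterates thus stay in $\mathcal Z$, and their error relative to (10) is multiplied by $I-\Lambda Q/(2\beta)$. This map contracts the $Q$-norm by a factor $1-1/(4\beta)$. Hence $O(\beta\log n)$ iterations give any fixed inverse polynomial accuracy. We recover $c$ as the mean of $y-Q\alpha$.

To multiply by $\Lambda$, extend the vector harmonically from the terminals, apply the Laplacian, and read the result at the terminals. This is one SDD solve with $\widetilde O(l)$ nonzeros.

The solve is inexact, so we project its output onto $\mathcal Z$. All edge weights involved lie between $n^{-O(1)}$ and $n^{O(1)}$, because $2^{-2J}\le\kappa_e\le4d(V)$. The norms used above are therefore polynomially equivalent to the Euclidean norm. Since (11) is a contraction, the errors of successive solves at most add. Solver accuracy $n^{-O(1)}$ is thus sufficient, and costs a logarithmic factor.

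**Step 3 (Stable-HFS).** Let $\chi$ be the indicator of one labeled node. Solve (10) with right-hand sides $y$ and $Q\chi$, obtaining $\alpha_1,\alpha_2\in\mathcal Z$. The vector $\zeta=\chi-\alpha_2$ is $Q$-orthogonal to $\mathcal Z$ and has sum 1. Thus
$$Q^{-1}y=\alpha_1+\frac{\zeta^\top y}{\zeta^\top Q\zeta}\,\zeta.$$
The denominator is at least $\tau/l=\gamma$, so inverse polynomial accuracy is preserved. This completes parts 1 and 2.

**Step 4 (accuracy).** Let $h=\widetilde f-\widehat f$. Test both optimality conditions against $h$ and subtract them:
$$\tau^{-1}\|h_S\|^2+h^\top\widetilde Lh=h^\top(L-\widetilde L)\widehat f\le\varepsilon\|h\|_L\|\widehat f\|_L.$$
When $\tau=0$, we have $h_S=0$ and the first term is absent. It follows that $\|h\|_L\le2\varepsilon\|\widehat f\|_L$ and $\frac1l\|h_S\|^2\le2\gamma\varepsilon^2\|\widehat f\|_L^2$.

Comparing with $f=0$ in (1) gives $\gamma\|\widehat f\|_L^2\le\|y\|_\infty^2$. For Stable-HFS, $h\perp\mathbf 1$, so $\|h\|^2\le\|h\|_L^2/\lambda_2$. The triangle inequality on the unlabeled nodes proves the last bound. ∎

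The same records also handle edges that arrive after preprocessing.

**Corollary 1.** *Let $\gamma>0$, and let $\Delta$ be a set of new edges with weights in $[1,W]$, supplied with the labels. HFS for $\widetilde L+L_\Delta$ can be trained in expected time $\widetilde O((l+|\Delta|)/\varepsilon^2)$, with predictions as in Theorem 2.*

*Proof.* Let $U$ consist of $S$ and the endpoints of $\Delta$. On $U$, put $A=L_\Delta+\tau^{-1}I_S$, where $I_S$ is the diagonal indicator of $S$. Eliminating $V\setminus U$ leaves the system $(\widetilde\Lambda+A)f_U=y/\tau$, where $\widetilde\Lambda$ is the Schur complement of $\widetilde L$ onto $U$.

Multiplication by $\widetilde\Lambda$ is the map $y\mapsto\alpha$ of (10) for the set $U$ with $\tau=0$. The matrix $\mathrm{Sc}(\mathcal B_U,U)+A$ preconditions the system within a factor $O(\beta)$, and its inverse is applied by one solve in the SDD matrix $L_{\mathcal B_U}+A$. Iterate as in Step 2, then extend $f_U$ by Theorem 2 with $\gamma=0$. ∎

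## 5 Comparison and Lower Bounds

Our results are theoretical, and we report no experiments. Figure 3 compares the cost of handling a new label set.

| Method | Guarantee | Preprocessing | Solving time |
|---|---|---|---|
| HFS with an SDD solver [16] | all graphs, all $S$ | none | $\widetilde O(m)$ |
| Sparse-HFS [8, 18] | all graphs, all $S$ | $\widetilde O(m)$ | $\widetilde O(n/\varepsilon^2)$ |
| $s$ eigenvectors [14] | needs an eigengap | eigenvector computation | $\mathrm{poly}(l,s)$ |
| Random projection, as in [24] | all graphs, fixed $S$ | $\widetilde O(ml/\varepsilon^2)$ | at least $l^2$ |
| **Backbone-HFS** | all graphs, all $S$ | polynomial | $\widetilde O(l/\varepsilon^2)$ |

*Figure 3: Guarantees and running times.*

**Time and record size.** Reading the labels takes time $\Omega(l)$. With $S=V$, the records determine every cut within $1\pm\varepsilon$. For $\varepsilon>n^{-1/2}$, any sketch with this property needs $\Omega(n/\varepsilon^2)$ bits in the worst case [2]. Up to logarithms, Theorem 2 is thus optimal in its dependence on $l$ and in the size of its records.

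**Distortion of backbones.** A backbone cannot reach accuracy $1+\varepsilon$ by itself, even on a path.

**Theorem 3.** *For $p=2$, every $(\sigma,\beta)$-backbone of the unweighted $n$-node path satisfies*
$$\beta\ge\tfrac14\lfloor\log_B(n-1)\rfloor,\qquad B=4\sigma(\lceil2\sqrt\beta\rceil+1).$$
*In particular, $\sigma=\mathrm{polylog}(n)$ forces $\beta=\Omega(\log n/\log\log n)$, and $\beta=O(1)$ forces $\sigma=n^{\Omega(1)}$.*

*Proof.* Number the nodes from 0. Put $t=\lceil2\sqrt\beta\rceil$, $h=\lfloor\log_B(n-1)\rfloor$ and $N=B^h$. For $0\le j\le h$, let $S_j$ be the multiples of $B^j$ in $[0,N]$. The graphs $\mathcal B_j=\mathcal B_{S_j}$ decrease with $j$. The labels $y(x)=x$ on $S_0$ have an extension $z$ to $\mathcal B_0$ of energy at most $\beta N$.

Fix $j<h$, and divide $[0,N]$ into cells of length $B^j$. Call an edge $aa'$ of $\mathcal B_{j+1}$ *short* if $|z_a-z_{a'}|\le tB^j$. For each short edge, mark the cells whose interiors meet the interval between $z_a$ and $z_{a'}$. Each edge marks at most $t+1$ cells, and there are at most $2\sigma N/B^{j+1}$ edges. Hence at most half the cells are marked.

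Let $g:\mathbb R\to[0,B^j]$ be continuous, constant on marked cells and on each side of $[0,N]$, and of slope alternately $+1$ and $-1$ on the other cells. Any extension of $g|_{S_j}$ to the path has energy at least $N/2$. By Definition 1, $g\circ z$ has energy at least $N/2$ in $\mathcal B_j$.

Short edges contribute nothing to this energy. The other edges of $\mathcal B_{j+1}$ contribute at most $\beta N/t^2\le N/4$. Since $g$ is 1-Lipschitz, $z$ has energy at least $N/4$ on the edges of $\mathcal B_j\setminus\mathcal B_{j+1}$. These $h$ edge sets are disjoint, so $hN/4\le\beta N$. ∎

## 6 Conclusions and Future Work

The unlabeled part of any graph can be compiled into short node records. HFS can then be trained in time nearly linear in the number of labels, with the accuracy of a spectral sparsifier. The reason is a single backbone whose subgraphs approximate every Schur complement of the graph.

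Three limitations remain. First, preprocessing is polynomial rather than nearly linear, and we do not bound its working memory by $\widetilde O(n)$. Second, the logarithmic factors are far from practical: the proof gives records of $O(\varepsilon^{-2}\log^{32}n)$ words. The best distortion of a backbone of polylogarithmic size per node lies between $\Omega(\log n/\log\log n)$ and $O(\log^{12}n)$. Third, the error is controlled in energy and in mean square. We do not know whether the same running time is possible with additive error $\varepsilon$ at every node.

## References

[1] D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.

[2] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. *ITCS*, 2016.

[3] B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.

[4] I. Babuška, J. M. Melenk. The partition of unity method. *Int. J. Numer. Methods Eng.*, 1997.

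[5] M. Belkin, I. Matveeva, P. Niyogi. Regularization and semi-supervised learning on large graphs. *COLT*, 2004.

[6] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[7] D. Calandriello, I. Koutis, A. Lazaric, M. Valko. Improved large-scale graph learning through ridge spectral sparsification. *ICML*, 2018.

[8] D. Calandriello, A. Lazaric, M. Valko, I. Koutis. Incremental spectral sparsification for large-scale graph-based semi-supervised learning. arXiv:1601.05675, 2016.

[9] D. Durfee, Y. Gao, G. Goranci, R. Peng. Fully dynamic spectral vertex sparsifiers and applications. *STOC*, 2019.

[10] D. Durfee, R. Kyng, J. Peebles, A. Rao, S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. *STOC*, 2017.

[11] R. Fergus, Y. Weiss, A. Torralba. Semi-supervised learning in gigantic image collections. *NIPS*, 2009.

[12] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247, 2026.

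[13] G. Goranci, H. Räcke, T. Saranurak, Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021.

[14] M. Ji, T. Yang, B. Lin, R. Jin, J. Han. A simple algorithm for semi-supervised learning with improved generalization error bound. *ICML*, 2012.

[15] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 2004.

[16] I. Koutis, G. Miller, R. Peng. A nearly-$m\log n$ time solver for SDD linear systems. *FOCS*, 2011.

[17] S. Kumar, M. Mohri, A. Talwalkar. Sampling methods for the Nyström method. *JMLR*, 2012.

[18] R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. *SODA*, 2017.

[19] H. Li, A. Schild. Spectral subspace sparsification. *FOCS*, 2018.

[20] J. Li, S. Rao, D. Wang. Congestion-approximators from the bottom up. *SODA*, 2025.

[21] W. Liu, J. He, S.-F. Chang. Large graph construction for scalable semi-supervised learning. *ICML*, 2010.

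[22] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[23] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[24] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[26] X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.
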